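# The best constant in the convergence time of the Gibbs sampler in Bayesian image restoration with a weak Ising prior

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how far the bounds of Gibbs (2000) for the random scan Gibbs sampler can be improved for large binary images with normal noise. The prior is an Ising model with parameter $\beta$ and $n\ge4$ neighbours per pixel, and we assume throughout that $0<(n-1)\beta\le2/13$. This includes the whole range of Gibbs's bound without data, to which her range for normal noise shrinks as the image grows. We prove that, on any connected vertex-transitive graph, the spectral gap is smallest when there are no data. It follows that, on a lattice of $N$ pixels with normal noise of any fixed positive variance, the convergence time is asymptotic in probability to $N\log N/(2\gamma)$. Here $\gamma$ is the limiting gap without data, so the constant depends on neither the true image nor the noise level. The mean coupling time is twice as large. For periodic images with informative random flips, the constant is strictly smaller.

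*Some key words:* Bayesian image restoration; Coupling from the past; Cutoff; Gibbs sampler; Random field Ising model; Spectral gap.

## 1 Introduction

Gibbs (2000) used monotone coupling to bound the convergence time of the Gibbs sampler for an image of $N$ pixels by an explicit constant times $N^2$. Her bounds with data are never worse than her corresponding bound without data, and they improve as the observations become more reliable. For weak priors the correct order is now known to be $N\log N$ (Gibbs, 2004; Hayes & Sinclair, 2007). Two questions remain. Do the data really help the sampler, or only the bound? And what is the best constant?

We answer both for the priors described in condition (2) below. On a vertex-transitive graph, such as a periodic image, every nonzero external field strictly increases the spectral gap. This compares the two gaps themselves, at every image size, although in general there is no formula for either. It is a dynamical counterpart of the inequality of Ding, Song & Sun (2023), by which equilibrium correlations are largest in zero field.

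For normal noise we prove a matching lower bound on the convergence time. However small the variance, a large enough image needs as many iterations, to first order, as if nothing had been observed. No refinement of Gibbs's bound for normal noise can therefore turn the reliability of the data into a better leading constant. For the prior in her worked example, where her bound is $2322N^2$, the true convergence time is asymptotic to $CN\log N$ with $0.621<C<0.625$.

The model is described in § 2, and the method and related work in § 3. The comparison with the case of no data is stated in § 4. Its consequences for the two noise mechanisms are given in § 5, and those for exact sampling in § 6. The theorems are proved in the Appendix.

## 2 The Model and the Sampler

The pixels are the $N$ vertices of a graph, and $i\sim j$ means that $i$ and $j$ are neighbours. With an Ising prior and independent distortion of the pixels, the posterior distribution on $\{-1,+1\}^N$ is

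$$\pi_h(x)\propto\exp\Big(\beta\sum_{\langle i,j\rangle}x_ix_j+\sum_ih_ix_i\Big),\tag{1}$$

where the first sum is over pairs of neighbours. The data $y$ enter through the field $h$.

* Without data, $h=0$.
* If each pixel is flipped with probability $\alpha\in(0,1)$, then $\tanh h_i=(1-2\alpha)y_i$.
* If $N(0,\sigma^2)$ noise is added to each pixel, then $h_i=y_i/\sigma^2$.

One iteration of the sampler chooses a pixel $i$ uniformly and redraws it from its full conditional distribution, which has mean

$$\theta_i(x)=\tanh\Big(h_i+\beta\sum_{j\sim i}x_j\Big).$$

We write $\zeta_i$ for $\theta_i$ when $h=0$.

For lattices, fix a symmetric set of $n$ nonzero displacements that generates $\mathbb Z^d$, and call two sites neighbours when they differ by one of these. A *lattice image* is the grid $\{1,\dots,L\}^d$, with $N=L^d$ and with free or periodic boundary. First-order and second-order neighbourhoods in the plane have $n=4$ and $n=8$.

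Our standing assumption is

$$n\ge4,\qquad 0<(n-1)\beta\le 2/13.\tag{2}$$

Theorem 3 of Gibbs (2000) requires $\beta\le(2n)^{-1}\log(1+2/n)$, which implies the upper limit in (2) for every $n\ge4$. Her Theorem 5, for normal noise, has a range depending on $\min_i|y_i|$. This minimum tends to zero in probability as $N\to\infty$, and the range then tends to that of her Theorem 3.

## 3 Comparing Rates of Convergence

### 3.1 Introduction

The convergence time $\tau(\epsilon)$ is the least number of iterations after which the chain is within $\epsilon$ of $\pi_h$ in total variation distance, from every initial state.

Chains driven by the same choices of pixel and the same uniform random numbers preserve the coordinatewise order. The *top* and *bottom* chains start from all $+1$ and all $-1$. Let $T^*$ be the iteration at which they meet, and let $T$ be its mean given the data.

It is convenient also to use the continuous time chain in which each pixel is updated at rate one, so that time $t$ corresponds to about $Nt$ iterations. For a function $F$, let $F_i=\partial_iF$ be half the change in $F$ when $x_i$ goes from $-1$ to $+1$. The generator and Dirichlet form are

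$$\mathcal L_hF=\sum_i(\theta_i-x_i)F_i,\qquad \mathcal E_h(F,F')=\sum_iE_h\{(1-\theta_i^2)F_iF_i'\},$$

where $E_h$ is expectation under $\pi_h$. Put $P_t=\exp(t\mathcal L_h)$. The *spectral gap* $\lambda(h)$ is the smallest positive eigenvalue of $-\mathcal L_h$. It is also the minimum of $\mathcal E_h(F,F)/\mathrm{var}_h(F)$ over nonconstant $F$. The second eigenvalue of the random scan sampler is $1-\lambda(h)/N$.

### 3.2 Using eigenfunctions to compare the gaps

The following fact is standard; see Nacu (2003).

LEMMA 1. *There is a nonconstant increasing function $f$ with $\mathcal L_hf=-\lambda(h)f$.*

*Proof.* Increasing functions span all functions, so some increasing $F$ has a nonzero projection on this eigenspace. The projection is the limit of $e^{\lambda(h)t}(P_tF-E_hF)$ as $t\to\infty$, and $P_t$ preserves increasing functions. □

Suppose that the graph is vertex-transitive. Let $f$ be as in Lemma 1, and let $\phi$ be such a function for $h=0$. By averaging over automorphisms and then taking $\phi(x)-\phi(-x)$, we may assume that $\phi$ is invariant and odd. Since $\mathcal L_0$ is self-adjoint under $\pi_0$,

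$$\{\lambda(h)-\lambda(0)\}E_0(\phi f)=\sum_iE_0\{\phi\,(\zeta_i-\theta_i)f_i\}.\tag{3}$$

For every $F$ we have $\lambda(0)E_0(\phi F)=\mathcal E_0(\phi,F)$. Also $\phi_j\ge0$, and $\kappa=E_0\{(1-\zeta_j^2)\phi_j\}/\lambda(0)$ is positive and independent of $j$. Hence

$$\kappa\sum_j\min_xF_j\le E_0(\phi F)\le\kappa\sum_j\max_xF_j.\tag{4}$$

Nothing else about $\phi$ is needed for the comparison. Because $\phi$ is odd, only the odd part of $(\zeta_i-\theta_i)f_i$ contributes to (3). It consists of a favourable term proportional to $\tanh^2h_i$, and a term involving the even part of $f$. The main task is to show that the first outweighs the second, even when the field is very small or very uneven.

### 3.3 Other convergence results

Mossel & Sly (2013) proved convergence in $O(N\log N)$ iterations for all fields when $(n-1)\tanh\beta<1$. Using the inequality of Ding et al. (2023), Bauerschmidt & Dagallier (2024) bounded the log-Sobolev constant for all fields in terms of the zero-field susceptibility. These results give a common bound for all fields. They do not show that $\lambda(h)\ge\lambda(0)$.

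Lubetzky & Sly (2013) found the leading constant on periodic lattices with a constant field, under strong spatial mixing. Lubetzky & Sly (2014) proved that convergence is abrupt for nonconstant fields too, but identified the constant as a spectral gap only in homogeneous cases. We follow their method when passing from gaps to total variation distance.

For random fields with strong priors, see El Alaoui et al. (2023) and Han (2026). Our lower bound uses regions in which the field happens to be weak. This idea goes back to Griffiths (1969) and is also used by El Alaoui et al. (2023). The comparison in § 4 shows that no other kind of region is slower, which is what determines the constant.

## 4 The Slowest Case: No Data

### 4.1 Periodic images and other transitive graphs

THEOREM 1. *Consider (1) on a finite connected vertex-transitive graph of degree $n$, and assume (2). Then $\lambda(h)>\lambda(0)$ for every $h\ne0$. Moreover,*

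$$\lambda(h)\ge\lambda(0)+\frac{n\beta}{250}\min_i\tanh^2h_i.$$

There is no restriction on the signs or sizes of the $h_i$, or on $N$.

### 4.2 Extension to arbitrary sets of pixels

THEOREM 2. *Assume (2). As $L\to\infty$, the gap of the periodic lattice image without data tends to a limit $\gamma$ satisfying*

$$1-n\tanh\beta\le\gamma\le1-\frac{n\tanh\beta}{\cosh^2\{(n-1)\beta\}}.\tag{5}$$

*This limit is the infimum of $\lambda(h)$ over all finite nonempty sets of pixels in $\mathbb Z^d$ and all fields $h$.*

For example, $n=4$ and $\beta=0.05$ give $0.800<\gamma<0.805$, while $n=8$ and $\beta=0.01$ give $0.9200<\gamma<0.9205$.

## 5 The Two Noise Mechanisms

### 5.1 Random flips

With random flips, every pixel has a field of the same strength, and Theorem 1 gives a definite gain. Put

$$\gamma_\alpha=\gamma+n\beta(1-2\alpha)^2/250.$$

THEOREM 3. *Assume (2), and fix $\alpha,\epsilon\in(0,1)$. For periodic lattice images with flip probability $\alpha$, uniformly in the observed image,*

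$$\tau(\epsilon)\le\{1+o(1)\}\frac{N\log N}{2\gamma_\alpha}.$$

We have not tried to optimise $\gamma_\alpha$. The point is that it exceeds $\gamma$ whenever $\alpha\neq1/2$.

### 5.2 Additive normal noise

THEOREM 4. *Assume (2), and fix $\sigma>0$ and $\epsilon\in(0,1)$. For lattice images with free or periodic boundary, and for any sequence of true images observed with $N(0,\sigma^2)$ noise,*

$$\frac{\tau(\epsilon)}{N\log N}\longrightarrow\frac1{2\gamma}$$

*in probability as $N\to\infty$. The same limit holds without data.*

The signs of the normal observations form an image with random flips. On a periodic image, discarding the magnitudes of the observations therefore gives a sampler that is asymptotically faster, although its target uses less information.

Theorem 4 is a limit with $\sigma$ fixed. For small $\sigma$ the regions of weak data are rare, and the limit may be approached only for very large images. We also do not know whether Theorems 1 and 4 remain true on the lattice up to the critical value of $\beta$.

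## 6 The Number of Steps Needed for Exact Sampling

In coupling from the past, the number of iterations that one must go back to obtain coalescence has the same distribution as $T^*$ (Propp & Wilson, 1996).

THEOREM 5. *Under the assumptions of Theorem 4, $T/(N\log N)\to1/\gamma$ in probability, and the same limit holds without data. Under those of Theorem 3, $T\le\{1+o(1)\}N\log N/\gamma_\alpha$.*

Thus, for normal noise, even an exact evaluation of the mean coupling time used by Gibbs (2000) overstates the convergence time by a factor tending to two.

## Appendix

### Proofs of the theorems in §§ 4–6

***Proof of Theorem 1.*** Put $a=(n-1)\beta$ and $b=n\beta$. By (2),

$$a\le2/13,\qquad b\le8/39,\qquad\beta\le2/39.$$

All numerical constants below follow from these three bounds. Write $\lambda=\lambda(h)$, $\rho=1-\lambda$ and $m_i=\tanh h_i$.

Let $A$ be the symmetric stochastic matrix that averages a vector over the neighbours of a pixel. Products of vectors and inequalities between vectors are coordinatewise, and $\langle\cdot,\cdot\rangle$ is the usual inner product. With $f$ as in Lemma 1, define

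$$w_i=\min_xf_i,\quad G_i=\max_xf_i,\quad H_{ij}=\max_x|f_{ij}|,\quad K_{ijk}=\max_x|f_{ijk}|.$$

Multiple subscripts on $f$ denote repeated differences, which vanish if an index is repeated. Put

$$H_i=\sum_jH_{ij},\qquad K_i=\sum_{j,k}K_{ijk},\qquad Q=\sum_im_i^2w_i.$$

Then $G\le w+2H$.

*Step 1: Differences of the eigenvalue equation.* For a set $I$ of pixels, let a bar denote the uniform average over $x_I$. The product rule is

$$\partial_I(FF')=\sum_{J\subset I}\overline{\partial_JF}\ \overline{\partial_{I\setminus J}F'}.$$

Neither $\theta_l$ nor $f_l$ depends on $x_l$. Applying $\partial_I$ to $\mathcal L_hf=-\lambda f$ therefore gives

$$(|I|-\lambda-\mathcal L^I)f_I=\sum_{l\notin I}\ \sum_{\emptyset\ne J\subset I}\overline{\partial_J\theta_l}\ \overline{f_{(I\setminus J)\cup\{l\}}},\tag{A1}$$

where $\mathcal L^I=\sum_{l\notin I}(\bar\theta_l-x_l)\partial_l$. This is an irreducible Markov generator on the pixels outside $I$, so $\mathcal L^IF$ is nonpositive at a maximum of $F$ and nonnegative at a minimum. We call this the maximum principle.

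For $i\sim l$ we have

$$\partial_i\theta_l=\frac{\sinh\beta\cosh\beta}{\cosh^2\xi+\sinh^2\beta}$$

for some $\xi$ with $|\xi|\le|h_l|+a$. Thus

$$c_l\tanh\beta\le\partial_i\theta_l\le\tanh\beta,\qquad c_l=\mathrm{sech}^2(|h_l|+a).$$

Take $I=\{i\}$ in (A1). If $f_i$ has a zero, then at that configuration the left side is nonpositive and the right side is nonnegative. So $f_i$ vanishes at all adjacent configurations, and hence everywhere. Then (A1) forces $f_l\equiv0$ for all $l\sim i$, and connectedness makes $f$ constant. This is a contradiction, so $w_i>0$ for all $i$.

The maximum principle gives $\rho G\le n\tanh\beta\,AG$ and $\rho w\ge n\tanh\beta\,A(cw)$. Therefore

$$\rho\le n\tanh\beta,\qquad A(cw)\le w.\tag{A2}$$

When $h=0$, the lower bound on $\rho w$ at a pixel minimising $w_i$ gives

$$1-\lambda(0)\ge n\tanh\beta\,\mathrm{sech}^2a\ge b-b(a^2+\beta^2/3)\ge b-0.0051.\tag{A3}$$

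If $\lambda>\lambda(0)+b/250$ there is nothing to prove. We may therefore assume that

$$1+\rho-b\ge0.994.\tag{A4}$$

*Step 2: Bounds for one pixel.* Drop the pixel subscript, and regard $\theta=\tanh(h+z)$ and $\zeta=\tanh z$ as functions of $z=\beta\sum x_j\in[-b,b]$, the sum being over its neighbours. Put

$$D=1-m^2,\qquad S=\sinh z,\qquad r=\frac1{1+DS^2},\qquad g=\frac D{1-0.08m^2}\le1.$$

The even and odd parts of $\theta$ are

$$\theta^{\rm e}=mr,\qquad\theta^{\rm o}=\tfrac12\{\tanh(z+h)+\tanh(z-h)\}=\zeta-m^2\zeta r.\tag{A5}$$

Since $1-1/\cosh2b<0.08$,

$$D(1+2S^2)r^2\le\frac{D(1+2S^2)}{1+2DS^2}\le g.$$

Direct differentiation gives

$$(\theta^{\rm o})'=D(1+2S^2-DS^2)r^2,\qquad r''=-2D(1+2S^2)r^2+8D^2S^2(1+S^2)r^3.$$

As $4S^2<1$, it follows that $0<(\theta^{\rm o})'\le g$ and $|r''|\le2g$. Since $r'(0)=0$, also $|r'|\le2g|z|$. From $|\tanh'''|\le4\tanh'$ and $(\theta^{\rm o})''(0)=0$ we obtain $|(\theta^{\rm o})''|\le4g|z|$. Finally $r\ge1-\zeta^2$, so

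$$(\zeta r)'=r\{1-\zeta^2-2(1-r)\}\ge(1-\zeta^2)(1-3\zeta^2)\ge1-4z^2.$$

For a set $J$ of neighbours, the difference $\partial_J$ of a function of $z$ is $\beta^{|J|}$ times the mean of its $|J|$th derivative when the $x_j$, $j\in J$, are replaced by independent uniform variables on $[-1,1]$. In this mean, $E|z|\le a$ if $|J|$ is 1 or 2, and $Ez^2\le a^2+\beta^2/3$ if $|J|=1$. We also have $|\tanh''|\le0.77$ and $|\tanh'''|\le2$. Hence, for distinct neighbours $i,j,k$ of the pixel,

$$|\partial_i\theta|\le\beta,\qquad|\partial_{ij}\theta|\le0.77\beta^2,\qquad|\partial_{ijk}\theta|\le2\beta^3,\tag{A6}$$

$$|\partial_i\theta^{\rm o}|\le\beta g,\qquad|\partial_{ij}\theta^{\rm o}|\le4a\beta^2g,\qquad\partial_i(\zeta r)\ge0.9\beta,\tag{A7}$$

$$|\theta^{\rm e}|\le|m|,\qquad|\partial_i\theta^{\rm e}|\le2a\beta|m|g,\qquad|\partial_{ij}\theta^{\rm e}|\le2\beta^2|m|g.\tag{A8}$$

We need two further inequalities for $c=D\,\mathrm{sech}^2a/(1+|m|\tanh a)^2$, namely

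$$1\le1.17c+1.15m^2,\qquad g^2\le1.03^2c.\tag{A9}$$

The first follows from $c\ge(1-a^2)(1-m^2)(1-2a|m|)$ and $|m|(1-m^2)\le0.385$. For the second, use $c\ge D\exp(-a^2-2a|m|)$ and $g^2/D\le1-0.84m^2$. These give

$$g^2/c\le\exp(a^2+2a|m|-0.84m^2)\le\exp(a^2+a^2/0.84)<1.03^2.$$

*Step 3: Second and third differences.* Put $s=0.77ab\le0.0243$. Apply the maximum principle to (A1) with $I=\{i,j\}$, use (A6), and sum over $j$. The sets $J=\{i\}$, $\{j\}$ and $\{i,j\}$ contribute at most $b(AH)_i$, $bH_i$ and $s(AG)_i$ respectively. By (A4),

$$0.994H\le bAH+sAG\le(b+2s)AH+sAw.\tag{A10}$$

Summing the coordinates gives $\sum H_i\le0.033\sum w_i$, so

$$\sum_iG_i\le1.07\sum_iw_i.\tag{A11}$$

Now take $I=\{i,j,k\}$ and sum over $j$ and $k$. The sets $J$ of size one contribute at most $bAK+2bK$. Those of size two contribute at most $s(2AH+H)$, and $J=I$ contributes at most $2a^2bAG$. Thus

$$(1.994-b)K\le bAK+s(2AH+H)+2a^2bAG.\tag{A12}$$

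We measure these vectors on the scale $Q$. Let

$$\mathcal C=\{q\in[0,1]^N:\langle q^2,w\rangle\le Q\},$$

which contains $|m|$. For nonnegative vectors $X$ define

$$\|X\|=\sup_{q\in\mathcal C,\ p\ge0}(3/5)^p\langle q^2,A^pX\rangle,$$

with $p$ an integer. This quantity is finite, monotone and subadditive, and $\|AX\|\le\frac53\|X\|$.

By (A2) and (A9), $Aw\le1.17w+1.15A(m^2w)$. For $q\in\mathcal C$, the numbers $y_p=\langle q^2,A^pw\rangle$ therefore satisfy

$$y_0\le Q,\qquad y_{p+1}\le1.17y_p+1.15Q.$$

So $y_1\le7Q/3$, and induction gives $\|w\|\le1.4Q$. Substitution in (A10) and then in (A12) yields

$$\|H\|\le\frac{\frac53s\,(1.4Q)}{0.994-\frac53(b+2s)}\le0.1Q,\tag{A13}$$

$$\|K\|\le\frac{\frac{13}3s\,(0.1Q)+\frac{10}3a^2b\,(1.6Q)}{1.994-\frac83b}\le0.123\,bQ.\tag{A14}$$

For $q\in\mathcal C$, Jensen's inequality, (A9) and (A2) give

$$\langle(gAq)^2,w\rangle\le1.03^2\langle A(q^2),cw\rangle=1.03^2\langle q^2,A(cw)\rangle\le1.03^2Q.$$

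Hence

$$q\in\mathcal C\quad\text{implies}\quad gAq/1.03\in\mathcal C.\tag{A15}$$

*Step 4: The even part of the eigenfunction.* Write $f=u+v$, where $u$ is odd and $v$ is even under $x\mapsto-x$. Then $u_l(x)=\{f_l(x)+f_l(-x)\}/2$. At each coordinate, exactly one of $x$ and $-x$ differs from a given minimiser of $f_l$. Therefore

$$w_l\le u_l\le w_l+H_l.$$

Also $|u_{ij}|\le H_{ij}$ and $|u_{ijk}|\le K_{ijk}$. Put

$$V_{ij}=\max_x|v_{ij}|,\qquad V_i=\sum_jV_{ij},\qquad V^*=\max_{q\in\mathcal C}\langle q,V\rangle.$$

As $v_l$ is odd, $|v_l|\le V_l$.

The even part of the eigenvalue equation is

$$\sum_l(\theta_l^{\rm o}-x_l)v_l+\sum_l\theta_l^{\rm e}u_l=-\lambda v.$$

Thus $v$ satisfies (A1) with $\theta^{\rm o}$ in place of $\theta$ and with $\sum_{l\notin I}\partial_I(\theta_l^{\rm e}u_l)$ added on the right. Take $I=\{i,j\}$, expand this last term by the product rule, apply the maximum principle and sum over $j$. By (A4), (A7) and (A8),

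$$\begin{aligned}0.994V_i\le{}&b(1+4a^2)\{A(gV)\}_i+2ab\,[A\{g|m|(w+2H)\}]_i\\&+2ab\sum_l|m_l|H_{il}+\sum_{j,l}|m_l|K_{ijl}.\end{aligned}\tag{A16}$$

The contribution $bV_i$ from $\partial_j\theta^{\rm o}$ has been moved to the left. The four remaining terms come, in order, from $\partial_i\theta^{\rm o}$ and $\partial_{ij}\theta^{\rm o}$; from $\partial_{ij}\theta^{\rm e}$ and $\partial_i\theta^{\rm e}$; from $\partial_j\theta^{\rm e}$; and from $\theta^{\rm e}$.

Multiply (A16) by $q_i$, where $q\in\mathcal C$ attains $V^*$, and sum over $i$. In the first two terms use the symmetry of $A$ and (A15). In the last three use $2\xi\xi'\le\xi^2+\xi'^2$, the symmetry of $H_{il}$ and $K_{ijl}$, and (A13)–(A14). This gives

$$0.994V^*\le1.03b(1+4a^2)V^*+\{2a(1.03)(1.2)+2a(0.1)+0.123\}bQ.$$

Hence $0.762V^*\le0.535\,bQ$, and so $V^*\le0.71\,bQ$.

*Step 5: The sign of (3).* By (A5), the odd part of $(\zeta_i-\theta_i)f_i$ is

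$$m_i^2\zeta_ir_iu_i-\theta_i^{\rm e}v_i.$$

The product rule, (A7), (A8) and $|\zeta_ir_i|\le b$ give

$$\sum_j\min_x\partial_j(\zeta_ir_iu_i)\ge0.9bw_i-bH_i,\qquad\sum_j\max_x|\partial_j(\theta_i^{\rm e}v_i)|\le(1+2ab)|m_i|V_i.$$

It follows from (3) and (4) that

$$\{\lambda-\lambda(0)\}E_0(\phi f)\ge\kappa\{0.9-0.1-0.71(1+2ab)\}bQ\ge0.04\kappa bQ.$$

By (4) and (A11), $0<E_0(\phi f)\le1.07\kappa\sum w_i$. Therefore

$$\lambda-\lambda(0)\ge\frac{0.04b}{1.07}\,\frac{\sum m_i^2w_i}{\sum w_i}.$$

Since every $w_i$ is positive, both assertions follow. □

The remaining proofs use three standard tools, which we now record. Distances are graph distances. The *chain in a window* $W$ updates only the pixels of $W$, with all other pixels held at $+1$. It is the sampler for (1) on $W$ with a field changed by at most $b$ at each pixel.

*Locality.* Call a pixel $i$ *exposed* during a run if some sequence of $\ell$ pixels, starting at $i$ and moving between neighbours, is updated at decreasing times. If $i$ is not exposed, its final value is the same for the full chain and for the chain in any window containing all pixels within distance $\ell$ of $i$. This holds for every initial state. For a run of duration $t$, or of $Nt$ iterations, counting sequences gives

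$$\mathrm{pr}(i\text{ is exposed})\le(nt)^\ell/\ell!.\tag{A17}$$

If $\ell=\lceil\log^2N\rceil$ and $t\le3\log N$, this is at most $N^{-10}$ for large $N$.

*Poisson approximation.* The number of the first $k$ iterations that fall in a set $W$ is binomial. Its law is within $|W|/N$ of the Poisson law with the same mean (Barbour & Hall, 1984). Consider windows that are disjoint, mutually nonadjacent and of total size $o(N)$. Their chains after $k$ iterations are then jointly within $o(1)$ of independent continuous time chains at time $k/N$.

*A bound in $L^2$.* Let $\chi(t)$ be the largest $L^2(\pi_h)$ distance from 1 of the density of the chain at time $t$, over initial states.

LEMMA A1. *Assume (2). On a set $W$ of pixels with at most $n$ neighbours each, and with $\max|h_i|\le R$,*

$$\chi(t)\le\exp\{1-\lambda(h)(t-t_0)\}\qquad(t>t_0),$$

*where $t_0=(R+2)\log\{2|W|(R+1)\}$.*

*Proof.* Write $\mathrm{Ent}(F)=E(F\log F)-EF\log EF$ for $F>0$. We use the Gaussian decomposition of Bauerschmidt & Bodineau (2019). Let $\Sigma$ have entries $\beta$ for pairs of neighbours, $1/4$ on the diagonal, and zero elsewhere. Its eigenvalues lie in $(0,1/2)$.

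Given $x\sim\pi_h$, draw $\xi\sim N(\Sigma x,\Sigma)$. Given $\xi$, the pixels are independent with field $h+\xi$. The density of $\xi$ is proportional to

$$\exp(-\tfrac12\xi^{\rm T}\Sigma^{-1}\xi)\prod_i\cosh(h_i+\xi_i),$$

and the Hessian of its negative logarithm is at least the identity. With $\tilde F=E(F\mid\xi)$, the criterion of Bakry & Émery (1985) gives

$$\mathrm{Ent}(\tilde F)\le\tfrac12E(|\nabla\tilde F|^2/\tilde F).$$

The coordinates of $\nabla\tilde F$ are $\mathrm{cov}(F,x_i\mid\xi)$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give $|\nabla\tilde F|^2/\tilde F\le2\,\mathrm{Ent}(F\mid\xi)$. Therefore

$$\mathrm{Ent}(F)\le2E\,\mathrm{Ent}(F\mid\xi)\le2\sum_iE\,\mathrm{Ent}(F\mid\xi,x_{-i})\le2\sum_iE\,\mathrm{Ent}(F\mid x_{-i}).$$

For one pixel in a field $z$, the two-point log-Sobolev inequality states that $\mathrm{Ent}(F^2)\le(2z/\tanh z)\,\mathrm{var}(F)$, and $z/\tanh z\le1+|z|$. Hence

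$$\mathrm{Ent}(F^2)\le B\,\mathcal E_h(F,F),\qquad B=4(R+2).$$

For a reversible chain satisfying this inequality, Theorem 3.7 of Diaconis & Saloff-Coste (1996) bounds the $L^2$ distance from an initial state $x$ by $e^{1-z}$ at time

$$\tfrac14B\log_+\log\{1/\pi_h(x)\}+z/\lambda(h),$$

for every $z>0$. Finally, $\log\{1/\pi_h(x)\}\le2|W|(R+1)$. □

***Proof of Theorem 2.*** Let $\lambda_L$ be the gap of the periodic image without data. Let $p_L(t)$ be the probability that its top and bottom chains differ at a given pixel at time $t$.

Apply (A11) with $h=0$ and $f=\phi$. By invariance, all the differences $\phi_i(x)$ lie in one interval $[w,1.07w]$ with $w>0$. The expected difference of $\phi$ between the two chains decays exactly as $e^{-\lambda_Lt}$. Hence

$$1.07^{-1}\le p_L(t)e^{\lambda_Lt}\le1.07.$$

By (A17), $p_L(t)$ has a limit $p(t)$ for each $t$. Since $t$ is arbitrary, $\lambda_L$ has a limit $\gamma$, and

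$$p(t)\ge e^{-\gamma t}/1.07.\tag{A18}$$

The bounds (5) follow from (A2) and (A3).

Now take a finite set $W$ with any field, and embed it in a large periodic image. At each pixel of $W$, subtract $\beta$ from the field for each neighbour outside $W$. Let the field outside $W$ tend to $+\infty$. For every nonconstant function of $x_W$, the ratio of Dirichlet form to variance tends to its value in the original model on $W$. By Theorem 1 the gap on $W$ is at least $\lambda_L$, and hence at least $\gamma$.

For the converse, let $W_t$ be the ball of radius $\lceil t^2\rceil$, and let $\lambda_t'$ be the gap of the chain in this window without data. Monotonicity, Lemma A1 and (A17) give, for large $t$,

$$p(t)\le\exp[1-\lambda'_t\{t-O(\log t)\}]+e^{-2t}.$$

Comparison with (A18) shows that $\limsup\lambda_t'\le\gamma$. □

***Proof of the upper bounds in Theorems 3, 4 and 5.*** In each case $\max|h_i|=O\{(\log N)^{1/2}\}$; for normal noise this holds with probability tending to one. For windows whose diameter is at most a fixed power of $\log N$, Lemma A1 therefore applies with $t_0=o(\log N)$.

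By Theorem 2, the chains in these windows have gap at least $\gamma'=\gamma$. For random flips on a periodic image, let the field outside the window tend to $+\infty$ in Theorem 1. This shows that, for large $N$, we may take any fixed $\gamma'\in(3/4,\gamma_\alpha)$. Fix $\delta\in(0,1)$ and put $\ell=\lceil\log^2N\rceil$.

*The coupling time.* Apply Lemma A1 in the ball of radius $\ell$ about each pixel. By monotonicity and locality, the probability that the top and bottom chains have not met by time $t=(1+\delta)\log N/\gamma'$ is at most

$$N\exp\{1-\gamma'(t-t_0)\}+N^{-9}=o(1).$$

The number of updates by time $t$ is concentrated about $Nt$. So $\mathrm{pr}(T^*>k)=o(1)$ for $k=\lceil(1+\delta)Nt\rceil$. Considering successive blocks of $k$ iterations gives $\mathrm{pr}(T^*>jk)\le\mathrm{pr}(T^*>k)^j$. Hence $T\le\{1+o(1)\}k$, which gives the upper bounds in Theorem 5.

*The convergence time.* We use the update support argument of Lubetzky & Sly (2013). Run a first stage of $k=\lceil(1+\delta)N\log N/(2\gamma')\rceil$ iterations. Follow it by a second stage of $\lceil2Nt_1\rceil$ iterations, where $t_1=(\log N)^{1/2}$. Except with probability $o(1)$, the second stage can be realised as a continuous time run of duration $t_1$ followed by further updates.

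Call $i$ *unresolved* if the top and bottom chains in the ball of radius $\ell$ about $i$, driven by this run, differ at $i$ at its end. For either chain, a neighbour changes an update probability by at most $\beta$. The disagreement probabilities thus satisfy $p_i'\le-p_i+\beta\sum_{j\sim i}p_j$. So $i$ is unresolved with probability at most $e^{-(1-b)t_1}$, which is smaller than every negative power of $\log N$. These events are independent for pixels more than $2\ell$ apart.

Form clusters by linking unresolved pixels within distance $5\ell$, and put $j=\lceil\log N\rceil$. A cluster of diameter greater than $8\ell j$ contains $j$ pixels that are pairwise more than $2\ell$ apart and lie in one ball of radius $8\ell j$. The probability that such a cluster exists is at most

$$N\{C(\ell j)^de^{-(1-b)t_1}\}^j=o(1).$$

Take as windows the $2\ell$-neighbourhoods of the clusters. They are disjoint and mutually nonadjacent. With probability $1-o(1)$, they have diameter $O(\log^3N)$ and total size $o(N)$, and no pixel is exposed during the run.

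Condition on a second stage with these properties. The final state then depends on the state after the first stage only through the pixels within distance $\ell$ of an unresolved pixel. By locality and Poisson approximation, the law of those pixels is within $o(1)$ of their law under independent window chains at time $t=k/N$, uniformly in the initial state. By Lemma A1, the squared $L^2$ distance of this product chain from its stationary law is at most

$$\exp\big[N\exp\{2-2\gamma'(t-t_0)\}\big]-1=o(1).$$

That stationary law does not depend on the initial state. The final laws from any two initial states are therefore within $o(1)$ of each other in total variation, and hence within $o(1)$ of $\pi_h$. The second stage has $o(N\log N)$ iterations and $\delta$ is arbitrary. This proves Theorem 3 and the upper bound in Theorem 4. □

***Proof of the lower bounds in Theorems 4 and 5.*** Fix $\delta\in(0,1)$, and keep $\ell=\lceil\log^2N\rceil$. Choose $\lfloor N/(\log N)^{2d+1}\rfloor$ centres, more than $5\ell$ from each other and from any boundary. The balls of radius $2\ell$ about them will be our windows. Their total size is $o(N)$.

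We claim that a fixed positive fraction of the centres carry increasing functions $F^{(j)}$ with the following properties. The functions are uniformly bounded, each depends only on pixels within a fixed distance of its centre, and for some constant $c_0>0$,

$$P_tF^{(j)}(+)-E_hF^{(j)}\ge c_0e^{-(\gamma+2\delta)t}-O(N^{-9})\qquad(t\le3\log N).\tag{A19}$$

Here $+$ denotes the top state. For normal noise, the claim holds with probability tending to one.

Without data, take $F^{(j)}$ to be the value of the central pixel. By symmetry its stationary mean is zero, and its mean from the top state equals its disagreement probability. Then (A19) follows from (A18) and locality.

For normal noise, the proof of Theorem 2 provides a fixed ball $W$ whose window chain without data has gap less than $\gamma+\delta$. Let $F$ be an increasing eigenfunction for this gap. Call a translate of $W$ *slow* if $|h_i|\le\eta$ inside it and $h_i\ge1/\eta$ at all pixels outside it that are adjacent to it.

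As $\eta\to0$, the posterior law on a slow translate and its adjacent pixels tends to the stationary law of that window chain. The convergence is uniform in the field elsewhere. For small fixed $\eta$, the translate $F^{(j)}$ of $F$ therefore has variance bounded away from zero and satisfies

$$\mathcal E_h(F^{(j)},F^{(j)})\le(\gamma+2\delta)\,\mathrm{var}_h(F^{(j)}).$$

The spectral theorem and Jensen's inequality give

$$\begin{aligned}\mathrm{var}_h(F^{(j)})e^{-(\gamma+2\delta)t}&\le\mathrm{cov}_h(F^{(j)},P_tF^{(j)})\\&\le(\max F-\min F)\{P_tF^{(j)}(+)-E_hF^{(j)}\},\end{aligned}$$

where the second inequality holds because $P_tF^{(j)}$ is largest at the top state. This proves (A19) for slow translates.

Given the true image, the translates at our centres are slow independently. Each is slow with probability at least a positive constant depending only on $W$, $\eta$ and $\sigma$. The claim follows from the law of large numbers. Let $M=N^{1-o(1)}$ be the number of functions obtained.

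*The convergence time.* Run the top chain for $k$ iterations, where

$$k=\Big\lfloor\frac{(1-\delta)N\log N}{2(\gamma+2\delta)}\Big\rfloor,$$

and consider $Z=\sum_jF^{(j)}$. By locality and Poisson approximation, its law is within $o(1)$ of that of a sum of $M$ independent bounded variables. By (A19), the mean of this sum exceeds $E_hZ$ by at least $c_1MN^{-(1-\delta)/2}$ for some $c_1>0$. This is of larger order than $M^{1/2}$.

The functions have disjoint supports, and the gap of the whole image is bounded away from zero. Hence

$$\mathrm{var}_h(Z)\le\mathcal E_h(Z,Z)/\lambda(h)=O(M).$$

Chebyshev's inequality shows that the total variation distance after $k$ iterations tends to one.

*The coupling time.* Take $t=(1-\delta)\log N/(\gamma+2\delta)$. The mean of $F^{(j)}$ from the bottom state is at most $E_hF^{(j)}$. By (A19) and locality, the top and bottom chains in the $j$th window differ on the support of $F^{(j)}$ at time $t$ with probability at least $c_2N^{-(1-\delta)}$, for some $c_2>0$.

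These events are independent in continuous time, and $MN^{-(1-\delta)}\to\infty$. So, with probability tending to one, at least one of them occurs and no pixel is exposed. The full chains have then not met by time $t$, and $T\ge\{1-o(1)\}Nt$.

Letting $\delta\to0$ completes both proofs. □
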